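\documentclass[copyright,creativecommons]{eptcs}
\providecommand{\event}{}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{mydef}{Definition}
\newtheorem{myprop}[mydef]{Proposition}
\newtheorem{mythm}[mydef]{Theorem}

\newcommand{\coal}[1]{\langle\!\langle #1 \rangle\!\rangle}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\op}{{\lhd}}
\newcommand{\cl}{{\rhd}}
\newcommand{\fin}{{\dashv}}
\newcommand{\yes}{\mathit{yes}}
\newcommand{\no}{\mathit{no}}
\newcommand{\imp}{\mathit{imp}}
\newcommand{\bit}{\mathit{bit}}
\newcommand{\Inv}{\textup{Inv}}
\newcommand{\Start}{\textup{Start}}

\title{Finite memory and perfect recall are independent\\ for $ATL^*$ on fixed models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\def\titlerunning{Finite memory and perfect recall are independent for $ATL^*$ on fixed models}
\def\authorrunning{}

\begin{document}
\maketitle

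\begin{abstract}
With incomplete information, model-checking $ATL^*$ is undecidable both for perfect recall strategies and for finite-memory strategies. We show that neither kind of undecidability implies the other when the model is fixed and the formula is the input. We construct a finite three-player game on which all of $ATL^*$ can be checked in $2EXPTIME$ with perfect recall semantics, while finite-memory semantics is undecidable. We construct a second one on which all of $ATL^*$ is decidable with finite-memory semantics, while perfect recall semantics is undecidable. Strategies are deterministic, and in both games two of the players make at most one binary choice each per play. For a family of formulas on the second game, the difference between the semantics is exactly the difference between solving a Diophantine equation and solving it modulo every positive integer.
\end{abstract}

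\section{Introduction}

The logics $ATL$ and $ATL^*$ \cite{AHK02} describe what coalitions can enforce in a game. With incomplete information and perfect recall, their model-checking problems are undecidable \cite{DT11}. Vester \cite{Ves13} investigated whether this cost can be avoided by allowing only finite-memory strategies. The restriction changes which formulas are true \cite{BK10,Ves13}, but he found that it does not change the difficulty of model-checking in any of the cases he studied. With complete information the two semantics coincide, and with incomplete information both are undecidable from three players on. It is natural to try to improve this to a statement about individual systems. If we can verify a given game under one semantics, can we verify it under the other?

We show that the answer is no in both directions. There is a three-player model on which $ATL^*$ is decidable with perfect recall and undecidable with finite memory, and there is another on which the opposite holds. The first sharpens Vester's undecidability result for $ATL^*$ by showing that the restriction to finite memory can itself be the cause of undecidability. The second shows that the restriction sometimes does remove it. The main difficulty lies in the decidable halves, which cover all formulas, coalitions and states. A separation for selected pairs of a model and a formula would be easy: in Vester's reduction, for instance, the coalition always wins with perfect recall. But an arbitrary formula can disregard the plays that enforce one rule of a simulated computation, and can add conditions in the middle of it. The models have to withstand all such changes.

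Our games resemble the consensus games of Berwanger and van den Bogaard \cite{BB15}, where two players read correlated words and then make one decision. Regular and unrestricted solutions of constraints on automatic graphs are compared in \cite{BFM23,CM26}. There the graph is part of the input, and in the dichotomy of \cite{CM26} the two problems are decidable in the same cases. The closest result in spirit is due to Thinniyam and Zetzsche \cite{TZ19}, who show that disjointness and regular separability are independent problems for classes of languages. We also pass through these two problems. However, our machines are fixed, and formulas can test their intermediate configurations, which would for example add zero tests to the counter systems of \cite{TZ19}. For the undecidable half of the first model we adapt the arguments of Szymanski and Williams \cite{SW76}, Hunt \cite{Hun82} and Kopczy\'nski \cite{Kop16} on separability. The second model combines theorems of Matiyasevich \cite{Mat70} and Ax \cite{Ax67,Ax68}. Finite memory is known to restore decidability for some probabilistic objectives \cite{CCT16}, but we know of no earlier fixed model separating the two semantics of $ATL^*$ in either direction.

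\section{Concurrent game structures and strategies}

We use the framework of \cite{Ves13}.

\begin{mydef}
A concurrent game model with incomplete information (iCGM) has finite sets of states, players and actions, together with
\begin{itemize}
\item a non-empty set of legal actions for each player at each state,
\item a successor state for each state and each tuple of legal actions,
\item an equivalence $\sim_j$ on states for each player $j$, such that $j$ has the same legal actions in equivalent states,
\item a labeling of the states with sets of propositions.
\end{itemize}
\end{mydef}

In our models every state has a proposition of its own, which we denote by the name of the state. The classes of $\sim_j$ are the \emph{observations} of player $j$, and his \emph{view} of a history is the corresponding sequence of observations. A perfect recall strategy maps views to legal actions. It is a \emph{finite-memory strategy} if it is computed by a deterministic finite-state transducer that reads the view.

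\section{$ATL^*$ on a fixed model}

Formulas of $ATL^*$ are built from propositions with Boolean connectives, the temporal operators $\mathbf{X}$ and $\mathbf{U}$, and the operators $\coal{A}$ for coalitions $A$. State formulas are Boolean combinations of propositions and formulas $\coal{A}\psi$. Let
$$\Start(A,s) = \{s\} \cup \{s' \mid s' \sim_j s \text{ for some } j \in A\}.$$
Then $\M,s \models_{iR} \coal{A}\psi$ holds if the players in $A$ have perfect recall strategies all of whose outcomes from $\Start(A,s)$ satisfy $\psi$. The relation $\models_{iF}$ is defined in the same way with finite-memory strategies. The other operators have their usual meaning.

\begin{mydef}
For an iCGM $\M$ and $Y \in \{F,R\}$, model-checking $ATL^*_{iY}$ on $\M$ is the problem of deciding, given a state $s$ and a state formula $\varphi$, whether $\M,s \models_{iY} \varphi$.
\end{mydef}

We use two facts about $LTL$, the fragment without strategic operators. An $LTL$ formula can be translated in exponential time into a non-deterministic B\"uchi automaton \cite{VW94}. A first-order sentence about infinite words, using the order on positions, can be effectively translated into $LTL$ \cite{GPSS80}.

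\section{Games with one decision}

This section turns a graph into a game and shows that model-checking on the game amounts to finding invariants in the graph. A pair of words of equal length is identified with a word of pairs of letters, and similarly for longer tuples. Regular sets are given by non-deterministic finite automata. Regular relations in this sense are effectively closed under Boolean operations and projection, and hence under quantification over words of the same length. The following notions are those of regular model checking \cite{BJNT00}.

\begin{mydef}
A word graph $\Gamma = (V,E)$ consists of a regular set $V$ of non-empty words and a regular set $E \subseteq V \times V$ of pairs of words of equal length. An instance on $\Gamma$ is a triple $(I,C,B)$ of regular sets with $I,B \subseteq V$ and $C \subseteq E$. An invariant for it is a set $X$ with $I \subseteq X \subseteq V \setminus B$ such that $u \in X$ and $(u,v) \in C$ imply $v \in X$.
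\end{mydef}

Let $\Inv_R(\Gamma)$ be the problem of whether a given instance has an invariant. This is the case exactly when no $C$-path, possibly empty, leads from $I$ to $B$. Let $\Inv_F(\Gamma)$ be the problem of whether it has a regular invariant.

\subsection{The game of a word graph}

In the game $\M_\Gamma$, player 3 spells out an edge. Each of the other two players sees one endpoint and then says whether it belongs to the invariant. We first subdivide the edges. The graph $\Gamma^4$ has vertex set $V \times \mathbb{Z}_4$ and an edge $(u,i) \to (v,i+1)$ for each $(u,v) \in E_i$, where $E_0 = E$ and $E_1,E_2,E_3$ are the identity on $V$. We call $i$ the \emph{layer} of this edge. The \emph{source player} of layer $i$ is player 1 if $i$ is even and player 2 if $i$ is odd. The other of the two is the \emph{target player}. The purpose of the four layers is to control formulas evaluated in the middle of a play.

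Fix a complete deterministic automaton $\mathcal{A}_i$ for each $E_i$. The states and moves of $\M_\Gamma$ are as follows.
\begin{itemize}
\item There is an initial state $s_0$, and there are two sinks $\yes$ and $\no$, called \emph{results}.
\item There are \emph{reading states} $(i,q,a,b)$, where $q$ is a state of $\mathcal{A}_i$ and $a,b$ are letters. At $s_0$, player 3 chooses a layer $i$ and a first pair of letters. At a reading state he may choose a further pair. The new state records $i$, the state of $\mathcal{A}_i$ after the pair has been read, and the pair itself.
\item If $q$ is accepting, player 3 may instead move from $(i,q,a,b)$ to one of two \emph{decision states}, $\imp_i$ and $\bit_i$.
\item At a decision state the source player chooses a bit $x$ and the target player chooses a bit $y$. From $\imp_i$ the play moves to $\yes$ if $x \le y$. From $\bit_i$ it moves to $\yes$ if $x = 1$. Otherwise it moves to $\no$.
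\end{itemize}
There are no other choices. Player 3 observes the state, and all players recognize $s_0$ and the two results. At $(i,q,a,b)$ the source player observes $(i,a)$ and the target player observes $(i+1,b)$. At both $\imp_i$ and $\bit_i$ they observe $(i,\$)$ and $(i+1,\$)$ respectively, where $\$$ is a new symbol. The first component of such an observation is its \emph{index}.

A \emph{question} is a history that ends in a decision state. Player 1 only sees even indices and player 2 only sees odd ones, so their views of questions are distinct. A pair of strategies for them is therefore described by the set of views at which the answer is 1. Every set of views of questions arises in this way, and the sets arising from finite-memory strategies are exactly the regular ones. For questions starting at $s_0$, the views can be identified with the vertices of $\Gamma^4$, and the two views of a question are the endpoints of the edge it spells.

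\begin{myprop}
\label{prop:lower}
Let $(I,C,B)$ be an instance whose sets are defined inside $V$ and $E$ by given first-order sentences. One can compute an $LTL$ formula $\psi$ such that, for both $Y \in \{F,R\}$, we have $\M_\Gamma,s_0 \models_{iY} \coal{\{1,2\}}\psi$ if and only if $(I,C,B)$ is a positive instance of $\Inv_Y(\Gamma)$.
\end{myprop}

\begin{proof}
The following conditions on a play are first-order, so we can compute a formula $\psi$ expressing them.
\begin{itemize}
\item If it spells a pair in $C$ and visits $\imp_0$, or if it visits $\imp_i$ with $i \ne 0$, the result is $\yes$.
\item If it spells $(u,u)$ and visits $\bit_1$, the result is $\yes$ when $u \in I$ and $\no$ when $u \in B$.
\end{itemize}
Let $X_i$ be the set of words $u$ such that the answer at $(u,i)$ is 1. The strategies enforce $\psi$ exactly when all $C$-successors of $X_0$ lie in $X_1$, when $X_1 \subseteq X_2 \subseteq X_3 \subseteq X_0$, and when $I \subseteq X_1 \subseteq V \setminus B$. In that case $X_1$ is an invariant. Conversely, any invariant can be used for all four sets. Both directions preserve regularity.
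\end{proof}

\subsection{Arbitrary formulas}

Next we show that no formula asks for more than an invariant.

\begin{myprop}
\label{prop:upper}
For every word graph $\Gamma$ and $Y \in \{F,R\}$, model-checking $ATL^*_{iY}$ on $\M_\Gamma$ can be done in exponential time with an oracle for $\Inv_Y(\Gamma)$.
\end{myprop}

\begin{proof}
We work from the inside out, replacing each strategic subformula by the disjunction of the states where it holds. It is thus enough to evaluate $\coal{A}\psi$ at a state $s$ for an $LTL$ formula $\psi$. If $s$ is a sink there is only one play, so assume it is not.

Consider the plays and questions that start in $\Start(A,s)$. A play is \emph{idle} if it never reaches a decision state. Every other play is $hz^\omega$ for a question $h$ and a result $z$. Call $z$ \emph{forbidden} at $h$ if $hz^\omega \not\models \psi$. The B\"uchi automata for $\neg\psi$ and $\psi$ give finite automata of exponential size for the questions at which $z$ is forbidden, and for those at which it is not.

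\emph{Case 1: $3 \in A$.} A strategy of player 3 selects one \emph{route}, either an idle play or a question, from each state of $\Start(A,s)$. Every selection is possible, since he sees the first state. The other members of $A$ only contribute their bits at the selected questions. The sole restriction is that a player gives equal answers to equal views.

Enumerate which routes are questions, their last states, and these bits. The remaining conditions are that the idle routes satisfy $\psi$, that no result compatible with the bits is forbidden, and that the views of a player differ where his bits differ. A B\"uchi automaton of exponential size checks these conditions while reading the routes in parallel, with the finite ones padded. We test it for emptiness. If it accepts a word, it accepts an ultimately periodic one. Player 3 can follow such routes with finite memory, and the others only need to recognize finitely many views. So the test is correct for both semantics.

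In the other cases player 3 is an opponent. We first check that all idle plays satisfy $\psi$ and that no question has both results forbidden. If either check fails, the formula is false.

\emph{Case 2: $A \subsetneq \{1,2\}$.} For $A = \emptyset$ we check that nothing is forbidden. For $A = \{j\}$, call a bit \emph{bad} at a view of $j$ if, for some question with this view and some bit of the other player, it gives a forbidden result. The views at which a given bit is bad form a regular set. The formula holds exactly when no view has two bad bits, and then answering 1 precisely where 0 is bad is a winning finite-memory strategy.

\emph{Case 3: $A = \{1,2\}$.} Form the word graph whose vertices are the views of questions, with an edge from the source player's view $u$ to the target player's view $v$ of each question. Define an instance $(I,C,B)$ on it by the following rules.
\begin{center}
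\begin{tabular}{l | l | l}
last state & $\no$ is forbidden & $\yes$ is forbidden \\
\hline
$\imp_i$ & put $(u,v)$ in $C$ & put $u$ in $I$ and $v$ in $B$ \\
$\bit_i$ & put $u$ in $I$ & put $u$ in $B$
\end{tabular}
\end{center}
A set of views describes winning strategies if and only if it is an invariant.

Suppose $s \ne s_0$, and let $i$ be the layer of $s$. The two observations at $s$ have indices $i$ and $i+1$, so all states in $\Start(A,s)$ belong to the layers $i-1$, $i$ and $i+1$. Every edge increases the index by one, and no edge leaves index $i+2$. Hence all paths have length at most 3. The set reachable from $I$ along $C$ is then regular, and under both semantics the formula holds exactly when this set avoids $B$.

Suppose $s = s_0$, so that the graph is $\Gamma^4$. Call a $C$-path \emph{short} if its length is at most 3. If a short path leads from $I$ to $B$, the formula is false. Otherwise identify $V$ with $V \times \{0\}$ and define an instance on $\Gamma$ as follows. The set $I'$ consists of the vertices of $V$ reachable from $I$ by a short path. The set $B'$ consists of those with a short path to $B$. The relation $C' \subseteq E$ consists of the pairs joined by a $C$-path of length 4.

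An invariant for $(I,C,B)$ restricts to one for $(I',C',B')$. Conversely, let $X'$ be an invariant for $(I',C',B')$, and let $X$ be the set reachable from $I \cup X'$ by short paths. It contains $I$ and avoids $B$. It is closed under $C$, because a path of length 4 from $X'$ ends in $X'$, and a path of length 4 from $I$ meets $I' \subseteq X'$ among its first four vertices. Both constructions preserve regularity, so one oracle call decides the formula.

All automata used are obtained from those for $\psi$ and $\neg\psi$ by a bounded number of unions, products and projections. This gives the time bound.
\end{proof}

\section{Model-checking}

Our main result is the following theorem, which is summarized in Figure \ref{fig:results}. Its proof takes up this section.

\begin{mythm}
\label{thm:main}
There are three-player iCGMs $\M_1$ and $\M_2$ with the following properties.
\begin{enumerate}
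\item On $\M_1$, model-checking $ATL^*_{iR}$ is in $2EXPTIME$ and model-checking $ATL^*_{iF}$ is undecidable.
\item On $\M_2$, model-checking $ATL^*_{iF}$ is decidable and model-checking $ATL^*_{iR}$ is undecidable.
\end{enumerate}
Both undecidability results hold at a fixed state for formulas $\coal{\{1,2\}}\psi$ with $\psi$ in $LTL$.
\end{mythm}

\begin{figure}[ht]
\begin{center}
\begin{tabular}{l || l | l}
 & $\models_{iF}$ & $\models_{iR}$ \\
\hline
Model given as input & Undecidable \cite{Ves13} & Undecidable \cite{DT11} \\
Fixed model $\M_1$ & Undecidable & In $2EXPTIME$ \\
Fixed model $\M_2$ & Decidable & Undecidable
\end{tabular}
\end{center}
\caption{Model-checking $ATL^*$ with three players}
\label{fig:results}
\end{figure}

\subsection{Using separability}

Both models come from graphs with two halves. The first half writes a word, and the second is a writing process run backwards. We call languages $L_0$ and $L_1$ \emph{separable} if some regular language contains $L_0$ and is disjoint from $L_1$.

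\begin{mydef}
A generator over an alphabet $\Sigma$ is a word graph whose vertices include the set $\Omega = \Sigma^*\fin$, where $\fin$ is an end marker, and in which no edge leaves $\Omega$. For regular sets $I$ of vertices and $C$ of edges, the generated language $L(I,C)$ consists of the words $w$ such that a non-empty $C$-path leads from $I$ to $w\fin$. A generator $H$ is tame if $\Inv_R(H)$ is decidable and every instance on $H$ that has an invariant has a regular one.
\end{mydef}

Let $H_0 = (V_0,E_0)$ and $H_1 = (V_1,E_1)$ be generators with $V_0 \cap V_1 = \Omega$. Their \emph{join} is the word graph $(V_0 \cup V_1, E_0 \cup E_1^{-1})$. For an instance $(I,C,B)$ on the join, put $I_j = I \cap V_j$, $B_j = B \cap V_j$, $C_0 = C \cap E_0$ and $C_1 = C^{-1} \cap E_1$. The instance is \emph{locally safe} if $(I_0,C_0,B_0)$ has an invariant in $H_0$ and $(B_1,C_1,I_1)$ has one in $H_1$. Its two \emph{languages} are $L_0 = L(I_0,C_0)$ and $L_1 = L(B_1,C_1)$.

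\begin{myprop}
\label{prop:join}
An instance on the join of two tame generators has
\begin{enumerate}
\item an invariant if and only if it is locally safe and $L_0 \cap L_1 = \emptyset$,
\item a regular invariant if and only if it is locally safe and $L_0$ and $L_1$ are separable.
\end{enumerate}
\end{myprop}

\begin{proof}
A path in the join either stays in one half, or consists of a non-empty path of $H_0$ into $\Omega$ followed by the reverse of such a path of $H_1$. This proves the first claim. If $X$ is a regular invariant, then $\{w \mid w\fin \in X\}$ separates $L_0$ from $L_1$.

Conversely, suppose that the instance is locally safe and that $S$ is a regular separator. Put $S' = (S\fin \cup (I \cap \Omega)) \setminus B$. By local safety, $S'$ contains every vertex of $\Omega$ reachable from $I_0$ along $C_0$, and none reachable from $B_1$ along $C_1$. Hence the instances
$$(I_0,\; C_0,\; B_0 \cup (\Omega \setminus S')) \qquad \text{and} \qquad (B_1,\; C_1,\; I_1 \cup S')$$
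have invariants, and by tameness they have regular invariants $X_0$ and $X_1$. Let
$$X = X_0 \cup S' \cup \big(V_1 \setminus (\Omega \cup X_1)\big).$$
This regular set contains $I$ and avoids $B$. It is disjoint from $X_1$, since $X_0 \cap \Omega \subseteq S'$. An edge of $C_0$ that starts in $X$ starts in $X_0$, and so ends in $X_0$. Finally, let $u \in X$ and $(v,u) \in C_1$. Then $u \notin X_1$, so $v \notin X_1$. As $v \in V_1 \setminus \Omega$, we get $v \in X$.
\end{proof}

Edges preserve length, so our generators keep a supply of blanks $\square$ to write on. Formulas can inspect this supply, and the proofs must take it into account. For $N \ge 1$ and $x,y \in \Nat$, write $x \equiv_N y$ if $x = y$, or if $x,y \ge N$ and $x \equiv y \pmod N$. This equivalence has finite index, respects addition and has $\{0\}$ as a class. It becomes finer when $N$ is replaced by a multiple.

Given finitely many automata and a constant $b$, call $N > b$ \emph{suitable} if, for every letter $a$ and every $k \ge N - b$, the words $a^k$ and $a^{k+N}$ induce the same transition relation in each automaton. The tuple of these relations is ultimately periodic in $k$. So we can compute a suitable $N$, and for a fixed alphabet it is at most exponential in the size of the automata.

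\subsection{Pushdown generators}

Let $\Sigma$ contain two brackets $\op$ and $\cl$. A \emph{visibly pushdown automaton} (VPA) pushes one symbol when it reads $\op$, pops one when it reads $\cl$, and ignores the stack on other letters. In general it may also read $\cl$ on the empty stack and accept with a non-empty stack. We call it \emph{balanced} if it has no transitions of the former kind and accepts by final state and empty stack. The languages of non-deterministic VPAs are effectively context-free, and disjointness of two of them is decidable in polynomial time \cite{AM04}.

For a balanced VPA $\mathcal{P}$, the vertices of the generator $H(\mathcal{P})$ are those in $\Omega$ and all words $w\,q\,\square^p\gamma$. Here $w \in \Sigma^*$, $q$ is a state, $p \in \Nat$, and $\gamma$ is a stack with its top on the left. The edges are
\begin{center}
\begin{tabular}{l l}
$w\,q\,\square^{p+1}\gamma \to w\,a\,q'\,\square^p\gamma$ & for a transition from $q$ to $q'$ on a non-bracket $a$,\\
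$w\,q\,\square^{p+2}\gamma \to w\,\op\,q'\,\square^p g\gamma$ & for a transition from $q$ to $q'$ that pushes $g$,\\
$w\,q\,\square^{p}g\gamma \to w\,\cl\,q'\,\square^p\gamma$ & for a transition from $q$ to $q'$ that pops $g$,\\
$w\,q \to w\fin$ & for a final state $q$.
\end{tabular}
\end{center}
These form a regular, length-preserving relation. If $q_0$ is the initial state and all edges are allowed, the language generated from $q_0\square^*$ is that of $\mathcal{P}$, since an accepted word $w$ is generated from $q_0\square^{|w|}$.

\begin{myprop}
\label{prop:push}
The generator $H(\mathcal{P})$ is tame, and $\Inv_R(H(\mathcal{P}))$ is in $EXPTIME$. Given $I$ and $C$, a VPA for $L(I,C)$ can be computed in exponential time.
\end{myprop}

\begin{proof}
Fix an instance $(I,C,B)$, with $B$ empty for the last claim. Call words $w,w' \in \Sigma^*$ equivalent if they induce the same transition relations in the automata for $I$ and $B$, and if $(w,w)$ and $(w',w')$ do so in the automaton for $C$. Define equivalence of stacks in the same way, but give the empty stack a class of its own. On numbers of blanks use $\equiv_N$, with $N$ suitable for $b = 1$. These are congruences with exponentially many classes, which we denote by square brackets. Membership of $w\,q\,\square^p\gamma$ in $I$ or $B$ depends only on $([w],q,[p],[\gamma])$. Membership of an edge in $C$ depends only on the transition and on the classes of the $w,p,\gamma$ in its description above.

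Map each vertex to $([w],q,[p],\gamma)$, treating $\fin$ as a state. The images of the edges in $C$ form the \emph{abstract graph}. Every abstract path is the image of a $C$-path. To see this, choose any representative of the \emph{first} class $[w]$ and append the letters of the transitions. Choose any representative of the \emph{last} class $[p]$ and go backwards, adding the blanks consumed. Since we use congruences, the resulting vertices have the required classes and the resulting edges lie in $C$.

The abstract graph is that of a pushdown system of exponential size. Its control state is $([w],q,[p],[\gamma])$, and each stack symbol is annotated with the class of the stack below it, as in \cite{EKS03}. In a pushdown system, the configurations from which a given regular set is reachable form a regular set, computable in polynomial time \cite{BEM97}. Hence the set $Z$ of vertices whose image can reach the image of $B$ is regular, and we can test in exponential time whether it meets $I$. If it does, lifting gives a $C$-path from $I$ to $B$. If it does not, the complement of $Z$ is a regular invariant.

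By lifting, a word lies in $L(I,C)$ exactly when it is $w_0w_1$, where $w_1$ is spelled by a non-empty abstract path from some $([w_0],q,[p],\gamma_0)$ in the image of $I$ to the image of $\Omega$. A VPA checks this as follows. It reads $w_0$ and computes $[w_0]$, pushing only dummy symbols. It then guesses $q$, $[p]$ and $[\gamma_0]$ and simulates the pushdown system. If it reads $\cl$ when its stack is empty or has a dummy on top, the simulated system is popping a symbol of $\gamma_0$. The VPA then guesses that symbol $g$ and the class $[\gamma']$ below it, subject to $[g\gamma']$ being the current stack class. It accepts when an edge of $C$ into $\Omega$ is available. At that point the stack class is that of the empty stack, so the guessed symbols form a stack $\gamma_0$ with all the guessed classes.
\end{proof}

\subsection{Undecidability of finite-memory semantics alone}

We start from the languages used in \cite{SW76,Hun82,Kop16}, for one fixed machine. Take a deterministic Turing machine for which it is undecidable whether the run from a given configuration is finite. Configurations are written as words in the usual way, and $\vdash$ is the successor relation. Let $\langle c_1,\dots,c_k\rangle$ be the concatenation of the configurations $c_i$, each followed by $\#$, with those of even index reversed. With a new letter $\mathtt{a}$, put
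\begin{align*}
K_0 &= \{\langle c_1,\dots,c_{2n}\rangle\,\mathtt{a}^{n} \mid n \ge 1,\ c_i \vdash c_{i+1} \text{ for all odd } i < 2n\},\\
K_1 &= \{\langle c_1,\dots,c_{2n}\rangle\,\mathtt{a}^{2n} \mid n \ge 1,\ c_i \vdash c_{i+1} \text{ for all even } i < 2n\}.
\end{align*}
Both are context-free, as a pushdown automaton can compare disjoint pairs of neighboring configurations and count the pairs at the bottom of its stack. Let $K_0^c$ be the part of $K_0$ where $c_1 = c$.

\emph{The languages $K_0^c$ and $K_1$ are separable if and only if the run $r_1,r_2,\dots$ from $r_1 = c$ is finite.} If the run is infinite, then $\langle r_1,\dots,r_{2n}\rangle\mathtt{a}^n \in K_0^c$ and $\langle r_1,\dots,r_{2n}\rangle\mathtt{a}^{2n} \in K_1$ for all $n \ge 1$. A deterministic automaton with $k$ states cannot distinguish these words for $n = k!$. If the run ends with $r_t$, take the words $\langle r_1,\dots,r_{2n}\rangle\mathtt{a}^n$ with $2 \le 2n \le t$, together with all words that have a prefix $\langle r_1,\dots,r_i,c'\rangle$ where $2 \le i \le t$ is even and $r_i \not\vdash c'$. This set is regular and avoids $K_1$. It contains $K_0^c$, because the first incorrect step in a word of $K_0^c$, if there is one, starts at an even index.

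Next we add brackets that show the parse tree to a VPA but not to a finite automaton. This is a variant of Kopczy\'nski's construction \cite{Kop16}. In a Chomsky normal form grammar for $K_j$, replace each rule $X \to \alpha$ by $X \to \op\alpha\cl$, and add $X \to \op X\cl$ for each non-terminal $X$. Call the resulting language $\hat K_j$. Erasing the brackets maps $\hat K_j$ onto $K_j$. Let $\hat K_0^c$ be the part of $\hat K_0$ that is mapped to $K_0^c$.

\emph{The languages $\hat K_0^c$ and $\hat K_1$ are separable if and only if $K_0^c$ and $K_1$ are.} A separator for the latter pair gives one for the former by ignoring brackets. Conversely, let $S$ separate $\hat K_0^c$ from $\hat K_1$. Choose $m \ge 1$ such that $\op^m$ and $\cl^m$ are idempotent in the syntactic monoid of $S$, and let $\theta$ be the morphism that sends each letter $a$ to $\op^m a\,\cl^m$. Given a parse tree of $w = a_1 \cdots a_n \in K_j$, put $m$ pairs of brackets around each non-terminal. This yields a word
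$$\op^{mk_1}a_1\cl^{ml_1}\;\op^{mk_2}a_2\cl^{ml_2}\cdots\op^{mk_n}a_n\cl^{ml_n} \in \hat K_j$$
with all $k_i,l_i \ge 1$. It lies in $S$ if and only if $\theta(w)$ does. Thus $\theta^{-1}(S)$ separates $K_0^c$ from $K_1$.

Each $\hat K_j$ is accepted by a balanced VPA $\mathcal{P}_j$ whose states are the sequences of at most two grammar symbols. It starts with the start symbol, and the empty sequence is final. In state $X\beta$ it reads $\op$, chooses a rule $X \to \op\alpha\cl$, pushes $\beta$ and moves to $\alpha$. In state $a$ it reads the terminal $a$ and moves to the empty sequence. From the empty sequence it reads $\cl$ and moves to the state it pops.

We give the two automata disjoint sets of state symbols. Let $\Gamma_1$ be the join of $H(\mathcal{P}_0)$ and $H(\mathcal{P}_1)$, and let $\M_1 = \M_{\Gamma_1}$.

\begin{proof}[Proof of Theorem \ref{thm:main}, part 1]
Given an instance on $\Gamma_1$, Proposition \ref{prop:push} lets us check local safety and compute VPAs for its two languages in exponential time. We then test these for disjointness. By Proposition \ref{prop:join}, $\Inv_R(\Gamma_1)$ is in $EXPTIME$. Proposition \ref{prop:upper} gives the $2EXPTIME$ bound.

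Given a configuration $c$, let $I$ and $B$ be the sets $q_0\square^*$ for the initial states of $\mathcal{P}_0$ and $\mathcal{P}_1$ respectively. Let $C$ contain all edges, except the edges $wq \to w\fin$ of $H(\mathcal{P}_0)$ for which $w$ with its brackets erased does not begin with $c\#$. These sets are first-order definable, uniformly in $c$. The instance is locally safe, since $B_0$ and $I_1$ are empty, and its languages are $\hat K_0^c$ and $\hat K_1$. By Proposition \ref{prop:join} it has a regular invariant exactly when the run from $c$ is finite. Proposition \ref{prop:lower} now shows that finite-memory semantics is undecidable on $\M_1$.
\end{proof}

\subsection{A counting generator}

By Matiyasevich's theorem \cite{Mat70}, every recursively enumerable subset of $\Nat$ is the set of parameters for which some fixed integer polynomial has a zero in the natural numbers. After homogenizing, we can therefore fix a homogeneous $D \in \mathbb{Z}[x_0,\dots,x_m]$ of degree $d \ge 1$, with $m \ge 2$, such that it is undecidable whether
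\begin{equation}
\label{eq:dio}
D(e,x_1,\dots,x_{m-1},1) = 0
\end{equation}
has a solution in $\Nat$ for a given $e \in \Nat$. Let $\Lambda = \{0,\dots,m\}$ and write $D = D^+ - D^-$, where
$$D^\pm = \sum_{j_1,\dots,j_d \in \Lambda} \delta^\pm(j_1,\dots,j_d)\,x_{j_1}\cdots x_{j_d}$$
and all $\delta^\pm(j_1,\dots,j_d)$ are positive integers.

Our generator evaluates $D^+$ and $D^-$ by running through all $d$-tuples of positions in a word. A \emph{marking} of $u \in \Lambda^+$ places markers $1,\dots,d$ on positions $i_1,\dots,i_d$ of $u$, not necessarily distinct. It is written as a word over $\Lambda \times 2^{\{1,\dots,d\}}$. For such a marking $\mu$ put $\delta^\pm(\mu) = \delta^\pm(u_{i_1},\dots,u_{i_d})$. Order the markings of $u$ lexicographically by $(i_1,\dots,i_d)$, and add the unmarked word $u$ as a last marking. This order $\preceq$ and its successor function $\mu \mapsto \mu'$ are regular relations. For $\mu \preceq \nu$ let
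$$W^\pm(\mu,\nu) = \sum_{\mu \preceq \kappa \prec \nu}\delta^\pm(\kappa), \qquad W = W^+ + W^-.$$
If $\mu$ is the first marking of $u$ and each letter $j$ occurs $x_j$ times in $u$, then $W^\pm(\mu,u) = D^\pm(x_0,\dots,x_m)$.

The generator $H(D)$ is over $\Sigma = \{\mathtt{a},\op,\cl\}$. Its vertices outside $\Omega$ are the words $\mu\,\op^y\cl^z{*}\,\square^p$, which we write as $(\mu,y,z,p)$. Its edges are
\begin{center}
\begin{tabular}{l l}
$(\mu,\,y,\,z,\,p+\delta^+(\mu)+\delta^-(\mu)) \to (\mu',\,y+\delta^+(\mu),\,z+\delta^-(\mu),\,p)$ & if $\mu$ has markers,\\
$(u,y,z,0) \to \mathtt{a}^{|u|}\op^y\cl^z\fin$ & if $u$ is unmarked.
\end{tabular}
\end{center}
They preserve length and move the block boundaries by at most $b = \max(\delta^+ + \delta^-)$, and they form a regular relation.

We identify the word $\mathtt{a}^n\op^y\cl^z$ with $(n,y,z) \in \Nat^3$. A subset of $\Nat^3$ is \emph{polynomial} if it is a finite union of sets $P(\Nat^k)$, where each $P$ is a triple of polynomials with coefficients in $\Nat$. By Parikh's theorem \cite{Par66}, the vectors of letter counts of a context-free language are effectively a finite union of images of affine maps with coefficients in $\Nat$. In particular, context-free subsets of $\mathtt{a}^*\op^*\cl^*$ are effectively polynomial.

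\begin{myprop}
\label{prop:count}
The generator $H(D)$ is tame. Each language $L(I,C)$ is a polynomial set, and polynomials describing it can be computed from $I$ and $C$.
\end{myprop}

\begin{proof}
Fix an instance $(I,C,B)$ and take $N$ suitable for its automata and the constant $b$. If one of $y,z,p$ is at least $N$, increasing it by $N$ only lengthens a run of at least $N-b$ equal letters in the word for a vertex or an edge. So membership in $I$, $B$ and $C$ depends only on $\mu$ and the $\equiv_N$-classes of $y,z,p$. For fixed classes it is a regular condition on $\mu$.

The class of $W^\pm(\mu,\nu)$ can be computed by a finite automaton reading $(\mu,\nu)$, by the usual counting argument for automatic relations \cite{KRS04}. For each tuple in $\Lambda^d$, take a deterministic automaton which reads $(\mu,\kappa,\nu)$ and checks that $\mu \preceq \kappa \prec \nu$ and that the markers of $\kappa$ lie on that tuple of letters. While reading only $(\mu,\nu)$, keep for each of its states the number of choices for the prefix of $\kappa$ that lead there, up to $\equiv_N$. The weighted sum over the accepting states gives the class.

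Each vertex has at most one successor. A path outside $\Omega$ leads from some vertex $(\mu,y,z,p+W(\mu,\nu))$ to $(\nu,y+W^+(\mu,\nu),z+W^-(\mu,\nu),p)$. It is a $C$-path exactly when, for all $\kappa$ with $\mu \preceq \kappa \prec \nu$, the edge leaving
$$\big(\kappa,\; y+W^+(\mu,\kappa),\; z+W^-(\mu,\kappa),\; p+W(\kappa,\nu)\big)$$
lies in $C$. The number of blanks after that edge is $p + W(\kappa',\nu)$. By the two preceding paragraphs, for fixed classes of $y,z,p$ this is an effectively regular condition on $(\mu,\nu)$.

Let $Z$ consist of $B \cap \Omega$ and all $(\mu,y,z,p)$ such that $(\mu,y,z,\bar p)$ has a $C$-path to $B$ for some $\bar p \equiv_N p$. Then $Z$ is effectively regular: in the condition above we quantify over $\nu$ and over the class of the final number of blanks, and allow one more edge into $\Omega$. The set $Z$ contains $B$. It is closed under $C$-predecessors, because an edge stays in $C$ when the number $p$ of blanks at its end is replaced by $\bar p \equiv_N p$, and the number of blanks at its start then keeps its class. If $Z$ meets $I$, there is a $C$-path from $I$ to $B$, as $I$ does not distinguish $p$ from $\bar p$. Otherwise the complement of $Z$ is a regular invariant. So $H(D)$ is tame.

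If $\mu$ is a marking of $u$, then $(\mu,y,z,p)$ has a path to $\Omega$ exactly when $p = W(\mu,u)$. Let $J$ be the set of words $\mu\,\op^y\cl^z$ for which this vertex is in $I$ and its path to $\Omega$ is a $C$-path. By the above, $J$ is effectively regular, and
$$L(I,C) = \{(|\mu|,\; y+W^+(\mu,u),\; z+W^-(\mu,u)) \mid \mu\,\op^y\cl^z \in J\}.$$
Split $J$ according to the letters $l_1,\dots,l_d$ under the markers. The unmarked words, for which $W^\pm = 0$, form one further part. Let $x_j$ be the number of letters $j$ in $u$, and let $r_{t,j}$ be the number of those strictly to the right of marker $t$. Grouping the later markings by the first marker whose position differs from that in $\mu$ gives
$$W^\pm(\mu,u) = \delta^\pm(l_1,\dots,l_d) + \sum_{t=1}^d\ \sum_{j_t,\dots,j_d \in \Lambda}\delta^\pm(l_1,\dots,l_{t-1},j_t,\dots,j_d)\;r_{t,j_t}\,x_{j_{t+1}}\cdots x_{j_d}.$$
Annotate each letter of $\mu$ with the set of markers strictly to its left. Each part of $J$ remains regular, and $x_j$, $r_{t,j}$, $y$ and $z$ become sums of letter counts. Substituting the affine maps from Parikh's theorem gives the required polynomials.
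\end{proof}

\subsection{Undecidability of perfect recall semantics alone}

We need the following fact from number theory. \emph{It is decidable whether a given finite system of polynomial equations with integer coefficients has a solution modulo every $N \ge 1$.} This goes back to Ax \cite{Ax67,Ax68}. It is also a special case of the theorem that the set of first-order sentences true in all rings $\mathbb{Z}/N\mathbb{Z}$ is decidable \cite{DM23}. It allows us to pass from affine maps, for which separability is known to be decidable \cite{CG06}, to polynomial ones.

\begin{myprop}
\label{prop:ax}
It is decidable whether two given polynomial sets are separable.
\end{myprop}

\begin{proof}
Apply $\equiv_N$ to triples coordinatewise. The regular subsets of $\mathtt{a}^*\op^*\cl^*$ are exactly the sets that are unions of $\equiv_N$-classes for some $N$. Two sets are therefore inseparable if and only if, for every $N$, some point of the first is $\equiv_N$-equivalent to some point of the second.

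A \emph{system} is a finite list of pairs $(f,g)$ of polynomials with coefficients in $\Nat$. An \emph{$N$-solution} is an assignment of natural numbers that gives $f \equiv_N g$ for every pair. Call the system \emph{consistent} if it has an $N$-solution for every $N$. If finitely many systems are all inconsistent, then there are arbitrarily large $N$ for which none has an $N$-solution, as we see by taking common multiples. Hence two polynomial sets are inseparable exactly when, for some map $P$ of the first and some map $Q$ of the second, written in disjoint variables, the system $(P_1,Q_1),(P_2,Q_2),(P_3,Q_3)$ is consistent.

We decide consistency by recursion on the number of variables. A pair of equal constants is deleted, and a pair of different constants makes the system inconsistent.

Suppose that some pair consists of a constant $k$ and a non-constant polynomial $g$. For $N > k$, every $N$-solution has $g = k$. Fix a non-constant monomial of $g$. Its value is at most $k$, so one of its variables has value at most $k$. Consider the finitely many systems obtained by substituting one of $0,\dots,k$ for one of these variables. By the remark on common multiples, the original system is consistent if and only if one of them is.

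In the remaining case all polynomials are non-constant. An $N$-solution solves the equations $f = g$ modulo $N$. Conversely, a solution modulo $N$ can be represented by numbers that are all at least $N$. Every polynomial in the system then has value at least $N$, so this is an $N$-solution. Consistency is thus solvability modulo every $N$, which is decidable.
\end{proof}

Let $\mathcal{P}$ be a balanced VPA with initial state $q_0$ for $\{\mathtt{a}^n\op^k\cl^k \mid n,k \ge 0\}$. Let $\Gamma_2$ be the join of $H(D)$ and $H(\mathcal{P})$, and let $\M_2 = \M_{\Gamma_2}$.

\begin{proof}[Proof of Theorem \ref{thm:main}, part 2]
Both generators are tame, so local safety of an instance on $\Gamma_2$ is decidable. Its language $L_0$ is an effectively polynomial subset of $\mathtt{a}^*\op^*\cl^*$ by Proposition \ref{prop:count}. It is separable from $L_1$ if and only if it is separable from $L_1 \cap \mathtt{a}^*\op^*\cl^*$. The latter set is effectively context-free by Proposition \ref{prop:push}, and hence effectively polynomial. By Propositions \ref{prop:ax} and \ref{prop:join}, $\Inv_F(\Gamma_2)$ is decidable. By Proposition \ref{prop:upper}, so is model-checking $ATL^*_{iF}$ on $\M_2$.

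Given $e \in \Nat$, let $I$ consist of the vertices $(\mu,0,0,p)$ where $\mu$ is the first marking of a word with exactly $e$ letters $0$ and exactly one letter $m$. Let $B = q_0\square^*$, and let $C$ contain all edges. These sets are first-order definable, uniformly in $e$, and the instance is locally safe. Its languages are
$$L_0 = \{(x_0 + \dots + x_m,\, D^+(x),\, D^-(x)) \mid x \in \Nat^{m+1},\ x_0 = e,\ x_m = 1\}$$
and $L_1 = \{(n,k,k) \mid n,k \in \Nat\}$. They are disjoint exactly when (\ref{eq:dio}) has no solution in $\Nat$. By Propositions \ref{prop:join} and \ref{prop:lower} we can compute a formula $\varphi_e = \coal{\{1,2\}}\psi_e$ such that $\M_2,s_0 \models_{iR} \varphi_e$ holds exactly in this case. So perfect recall semantics is undecidable on $\M_2$.
\end{proof}

The formulas $\varphi_e$ show what finite memory can achieve on this model. All coordinates in the descriptions of $L_0$ and $L_1$ are non-constant, so the last case in the proof of Proposition \ref{prop:ax} applies. We obtain
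\begin{center}
\begin{tabular}{l l}
$\M_2,s_0 \models_{iR} \varphi_e$ & iff (\ref{eq:dio}) has no solution in $\Nat$,\\
$\M_2,s_0 \models_{iF} \varphi_e$ & iff for some $N \ge 1$, (\ref{eq:dio}) has no solution modulo $N$.
\end{tabular}
\end{center}

\section{Concluding Remarks}

On a fixed three-player model, decidability of $ATL^*$ under one of the two semantics says nothing about decidability under the other. All four combinations occur, since both are decidable on complete information models \cite{AHK02,Ves13} and neither is decidable on the disjoint union of $\M_1$ and $\M_2$. There can be no such examples for $ATL$. On a fixed model its operators are finitely many functions on a finite family of sets of states, so formulas can always be evaluated from a finite table.

The models also show how far Vester's algorithm for strategies with $k$ memory states \cite{Ves13} can be pushed by increasing $k$. Consider formulas $\coal{A}\psi$ with $\psi$ in $LTL$. On $\M_2$, a number of memory states computable from the length of the formula suffices whenever finite memory does, because we can list the true formulas of that length and search for their strategies. On $\M_1$ there is no computable bound, as it would make finite-memory semantics decidable for these formulas. We have not tried to make the models small, and we leave open the complexity of finite-memory model-checking on $\M_2$.

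\begin{thebibliography}{99}

\bibitem{AHK02} R. Alur, T. A. Henzinger \& O. Kupferman (2002): \emph{Alternating-time temporal logic}. J. ACM 49(5).

\bibitem{AM04} R. Alur \& P. Madhusudan (2004): \emph{Visibly pushdown languages}. In: STOC.

\bibitem{Ax67} J. Ax (1967): \emph{Solving diophantine problems modulo every prime}. Annals of Mathematics 85, pp. 161--183.

\bibitem{Ax68} J. Ax (1968): \emph{The elementary theory of finite fields}. Annals of Mathematics 88, pp. 239--271.

\bibitem{BFM23} P. Barcel\'o, D. Figueira \& R. Morvan (2023): \emph{Separating automatic relations}. In: MFCS. arXiv:2305.08727.

\bibitem{BB15} D. Berwanger \& M. van den Bogaard (2015): \emph{Consensus game acceptors and iterated transductions}. arXiv:1501.07131.

\bibitem{BK10} D. Berwanger \& {\L}. Kaiser (2010): \emph{Information tracking in games on graphs}. Journal of Logic, Language and Information 19(4).

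\bibitem{BEM97} A. Bouajjani, J. Esparza \& O. Maler (1997): \emph{Reachability analysis of pushdown automata: Application to model-checking}. In: CONCUR.

\bibitem{BJNT00} A. Bouajjani, B. Jonsson, M. Nilsson \& T. Touili (2000): \emph{Regular model checking}. In: CAV.

\bibitem{CCT16} K. Chatterjee, M. Chmel\'{\i}k \& M. Tracol (2016): \emph{What is decidable about partially observable Markov decision processes with $\omega$-regular objectives}. J. Comput. Syst. Sci. 82(5).

\bibitem{CG06} C. Choffrut \& S. Grigorieff (2006): \emph{Separability of rational relations in $A^* \times \mathbb{N}^m$ by recognizable relations is decidable}. Information Processing Letters 99(1).

\bibitem{CM26} A. Cuvelier \& R. Morvan (2026): \emph{A dichotomy theorem for homomorphism problems on automatic structures}. arXiv:2602.18238.

\bibitem{DM23} J. Derakhshan \& A. Macintyre (2023): \emph{Decidability of the class of all the rings $\mathbb{Z}/m\mathbb{Z}$: A problem of Ax}. Forum of Mathematics, Sigma 11.

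\bibitem{DT11} C. Dima \& F. L. \c{T}iplea (2011): \emph{Model-checking ATL under imperfect information and perfect recall semantics is undecidable}. arXiv:1102.4225.

\bibitem{EKS03} J. Esparza, A. Ku\v{c}era \& S. Schwoon (2003): \emph{Model checking LTL with regular valuations for pushdown systems}. Information and Computation 186(2).

\bibitem{GPSS80} D. Gabbay, A. Pnueli, S. Shelah \& J. Stavi (1980): \emph{On the temporal analysis of fairness}. In: POPL.

\bibitem{Hun82} H. B. Hunt III (1982): \emph{On the decidability of grammar problems}. J. ACM 29(2).

\bibitem{KRS04} B. Khoussainov, S. Rubin \& F. Stephan (2004): \emph{Definability and regularity in automatic structures}. In: STACS.

\bibitem{Kop16} E. Kopczy\'nski (2016): \emph{Invisible pushdown languages}. In: LICS. arXiv:1511.00289.

\bibitem{Mat70} Yu. V. Matiyasevich (1970): \emph{Enumerable sets are Diophantine}. Doklady Akademii Nauk SSSR 191.

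\bibitem{Par66} R. J. Parikh (1966): \emph{On context-free languages}. J. ACM 13(4).

\bibitem{SW76} T. G. Szymanski \& J. H. Williams (1976): \emph{Noncanonical extensions of bottom-up parsing techniques}. SIAM J. Comput. 5(2).

\bibitem{TZ19} R. S. Thinniyam \& G. Zetzsche (2019): \emph{Regular separability and intersection emptiness are independent problems}. In: FSTTCS. arXiv:1908.04038.

\bibitem{VW94} M. Y. Vardi \& P. Wolper (1994): \emph{Reasoning about infinite computations}. Information and Computation 115(1).

\bibitem{Ves13} S. Vester (2013): \emph{Alternating-time temporal logic with finite-memory strategies}. In: GandALF. arXiv:1307.4476.

\end{thebibliography}
\end{document}
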